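# On the limits of solution-containing ellipsoids and variable elimination in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible path-following methods that eliminate variables identified as basic or non-basic. Suppose the criterion has a relative margin, as it must if it tolerates relative errors in the iterate. Then, on every strictly feasible primal–dual pair of programs, $k$ iterations with straight steps and elimination are matched by $k+3$ straight steps without elimination, in a polynomially wider neighborhood. We also construct a non-degenerate self-dual program with $2m$ variables and exponentially long coefficients. From a large starting gap, at least $2^{m-5}$ straight steps pass before the Choi–Goldfarb ellipsoids, or any exact redundancy test on the current level sets, identify a single variable. Even if an oracle eliminates any $r$ variables, at least $2^{m-r-4}$ iterations are needed to reduce the gap to 1.

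*Keywords:* Linear programming; Interior point methods; Containing ellipsoids; Optimal basis; Lower bounds

## 1. Introduction

An interior point method never sets a variable to zero, but its iterates may reveal which variables vanish at the optimum. Todd [9], Ye [10] and Ye and Todd [12] extracted this information from ellipsoids that contain all optimal solutions. In the build-down scheme of [10], an identified variable is removed and the method continues on a smaller problem. Choi and Goldfarb [4] obtained such ellipsoids from an arbitrary feasible pair. Litvinchev [6] reduced their size and gave a primal–dual version. Other criteria are surveyed in [5].

Two questions lie behind this work. How early can the best possible criterion act? Can elimination reduce the number of iterations? The second is natural because fixing variables is the basis of the strongly polynomial algorithms for special classes in [8,11]. (Strongly polynomial algorithms of a different kind have recently been announced for the general problem; see [14].) The exponential lower bounds for path-following [1,3,13], and the instance-wise optimal method of Allamigeon et al. [2], concern the central path of one fixed problem. They do not answer the second question, since elimination changes the problem. Indeed, in an example below, elimination turns exponentially many iterations into linearly many.

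We answer both questions for feasible methods that stay in a neighborhood, of any prescribed width, of the central path of the current problem. The results are these.

- A criterion that tolerates relative errors in the iterate can identify only variables that are bounded away from zero on a level set. Up to a polynomial change of parameters, the converse also holds (Proposition 2).
- On every instance, elimination with such a margin saves at most a polynomial factor in the number of straight steps. This holds both for reducing the gap and for identifying further variables (Theorem 1).
- On an explicit family of programs, exponentially many steps precede the first elimination, even for exact redundancy tests on the level sets. An oracle that knows the optimal basis lowers our bound by only a factor of two per eliminated variable (Theorem 2).

Thus no improvement of the ellipsoids makes these methods strongly polynomial, as long as the resulting criterion is valid on a level set or tolerates relative errors. The results concern the number of iterations, not the cost of one iteration.

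Propositions 1 and 4 are versions of results of [2] and are proved for completeness. The idea of forcing exponentially many steps by repeatedly folding a piecewise linear function is due to [1]. The new features of our family are that no inequality is redundant on the level sets during the first half of the path, and that the folds survive elimination.

Section 2 describes the class of methods and Section 3 the criteria. Section 4 treats elimination with a margin, and Section 5 contains the lower bounds. The primal–dual ellipsoid of [6] is examined in the Appendix.

## 2. Definitions and notation

We study the programs

$$\min\{c^\top x \mid Ax=b,\ x\ge 0\},\qquad \max\{b^\top y \mid A^\top y+z=c,\ z\ge 0\},\tag{1}$$

with $x,z\in\mathbb R^n$. Both are assumed strictly feasible or, equivalently, the sets of optimal $x$ and optimal $z$ are non-empty and bounded. A dual solution is identified with its slack vector $z$. We write $e$ for the vector of ones and $e_j$ for the $j$th unit vector.

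Fix an optimal pair $(x^*,z^*)$. The objective errors of feasible $x$ and $z$ are $g(x)=x^\top z^*$ and $g(z)=z^\top x^*$, and the *gap* of the pair is

$$x^\top z=g(x)+g(z).\tag{2}$$

The *level sets* $P(\alpha)$ and $D(\alpha)$ consist of the primal and dual feasible solutions with error at most $\alpha$. Put

$$u_j(\alpha)=\max\{x_j\mid x\in P(\alpha)\},\qquad v_j(\alpha)=\max\{z_j\mid z\in D(\alpha)\}.$$

These functions are finite, non-decreasing, concave, and positive for $\alpha>0$. In particular $u_j(\lambda\alpha)\ge\lambda u_j(\alpha)$ for $0\le\lambda\le1$, and likewise for $v_j$.

**Proposition 1** (cf. [2]). *For $\alpha>0$ we have $\alpha\le u_j(\alpha)v_j(\alpha)\le2\alpha$.*

**Proof.** The upper bound follows from (2). Put $u=u_j(\alpha)$. By duality there are $y$ and $\lambda\ge0$ such that $p=A^\top y+\lambda z^*\ge e_j$ and $u=p^\top x^*+\lambda\alpha$. Then

$$z=z^*+(\alpha/u)A^\top y=(1-\lambda\alpha/u)z^*+(\alpha/u)p$$

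is dual feasible, $g(z)\le\alpha$ and $z_j\ge\alpha/u$. □

For $0<\eta\le1/n$, let $\mathcal N(\eta)$ be the set of feasible pairs with $x_jz_j\ge\eta\,x^\top z>0$ for all $j$. This is the usual wide neighborhood. For every $\alpha>0$ it contains the *central pair* with gap $\alpha$, for which $x_jz_j=\alpha/n$. By Proposition 1, a pair in $\mathcal N(\eta)$ with gap $\Delta$ satisfies

$$\tfrac{\eta}{2}u_j(\Delta)\le x_j\le u_j(\Delta),\qquad \tfrac{\eta}{2}v_j(\Delta)\le z_j\le v_j(\Delta).\tag{3}$$

To *eliminate* disjoint index sets $B$ (basic) and $N$ (non-basic) means to drop the constraints $x_B\ge0$ and to fix $x_N=0$. In the dual this fixes $z_B=0$ and drops $z_N\ge0$. In the remaining variables the reduced pair of programs again has the form (1), and its neighborhood is defined by those variables. We consider only correct eliminations, meaning that $x^*_N=0$ and $z^*_B=0$ for some optimal pair. The function $g$ is then unchanged.

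A *run in $\mathcal N(\eta)$* starts at a pair in the neighborhood of the original problem. It consists of iterations of two kinds.

- A *step of degree $d$* moves along a polynomial curve of degree at most $d$ that lies in the neighborhood of the current problem. The step is *straight* if $d=1$.
- A *restart* eliminates some variables and moves to any pair in the neighborhood of the new problem whose gap is at least $\eta$ times the old gap.

We place no restriction on how an iteration is computed. Runs with straight steps and no restarts are the model of [1,2].

## 3. Criteria and level sets

Let $(\bar x,\bar z)$ be a strictly feasible pair of the current problem, with gap $\Delta$, and let $0<\rho\le1$. The *threshold* of the pair is

$$\theta=\rho\min\{g(\bar x),g(\bar z)\}.$$

If one of the two errors is zero, we put $\theta=\rho\Delta$ instead. In that case every feasible solution on the side with zero error is optimal, and the optimal solution on the other side is zero.

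A *$\rho$-level criterion* declares $i$ basic only if $x_i>0$ on $P(\theta)$, and non-basic only if $z_i>0$ on $D(\theta)$. It has *margin $\rho$* if, in these cases, $x_i\ge\rho\bar x_i$ on $P(\theta)$ or $z_i\ge\rho\bar z_i$ on $D(\theta)$, respectively. Both classes grow as $\rho$ decreases.

The primal ellipsoid of [4] and the ellipsoids $E_p(S,W_1)$ of [6] contain the simplex $\{x\ge0\mid\bar z^\top x\le\Delta\}$; see [6, Section 3]. By (2), a feasible $x$ lies in this simplex exactly when $g(x)\le g(\bar x)$. Hence the lower bounds $x_i^-$ computed from these ellipsoids hold on $P(\theta)$. The test $x_i^->0$ is therefore a $\rho$-level criterion, and the test $x_i^-\ge\rho\bar x_i$ has margin $\rho$. The dual ellipsoids behave in the same way. The Appendix proves the same conclusions for the primal–dual ellipsoid, with the two scalings used in [6], when $n\ge4$ and $\rho\le1/12$.

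These classes are not tied to ellipsoids. Call a problem *$\varepsilon$-close at $(\bar x,\bar z)$* if its data are $A$, $b+Ap$, $c+q$, where $|p|\le\varepsilon\bar x$ and $|q|\le\varepsilon\bar z$ componentwise. Such a problem has the feasible pair $(\bar x+p,\bar z+q)$. A criterion *tolerates errors $\varepsilon$* if its declarations are true in all $\varepsilon$-close problems. This is forced on any valid criterion that is given only $A$ and a reading of the pair with relative errors up to $\varepsilon$, whatever its computing power.

**Proposition 2.** *Let $(\bar x,\bar z)\in\mathcal N(\eta)$ and $0<\varepsilon\le1/4$. Consider the statement that $x_i>0$ in every optimal solution of every $\varepsilon$-close problem.*

*(a) The statement implies that $x_i>\varepsilon\bar x_i$ on $P(\varepsilon^2\eta\Delta)$.*

*(b) The statement holds if $x_i>2\varepsilon\bar x_i$ on $P(6\varepsilon\Delta)$.*

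*The same is true for the dual. In particular, a criterion that tolerates errors $\varepsilon$ has margin $\varepsilon^2\eta$.*

**Proof.** (a) Suppose $x\in P(\varepsilon^2\eta\Delta)$ and $x_i\le\varepsilon\bar x_i$. Let $J=\{j\mid x_j\le\varepsilon\bar x_j\}$. Since $x_jz_j^*\le g(x)\le\varepsilon^2\bar x_j\bar z_j$, we have $z_j^*\le\varepsilon\bar z_j$ outside $J$. Let $p=-x$ on $J$ and $q=-z^*$ outside $J$, with all other components zero. The pair $(x+p,z^*+q)$ is feasible and complementary for the corresponding $\varepsilon$-close problem. It is therefore optimal, and $(x+p)_i=0$.

(b) Let $(x',z')$ be optimal for an $\varepsilon$-close problem. Then

$$x=\frac{x'-p+\varepsilon\bar x}{1+\varepsilon},\qquad z=\frac{z'-q+\varepsilon\bar z}{1+\varepsilon}$$

are feasible for (1), with $x\le x'+2\varepsilon\bar x$ and $z\le z'+2\varepsilon\bar z$. Identity (2) for the close problem gives $(1-\varepsilon)(\bar z^\top x'+\bar x^\top z')\le(1+\varepsilon)^2\Delta$. Hence

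$$x^\top z\le2\varepsilon\frac{(1+\varepsilon)^2}{1-\varepsilon}\Delta+4\varepsilon^2\Delta\le6\varepsilon\Delta .$$

Thus $x_i>2\varepsilon\bar x_i$, which implies $x_i'>0$. □

## 4. Elimination with a margin

We first show that level criteria hardly change the functions $u_j$ and $v_j$ of the remaining variables, however often they are applied.

**Proposition 3.** *Suppose that $B$ and $N$ have been eliminated, in any number of rounds, by level criteria whose thresholds are all at least $\theta$. Mark the reduced problem by a prime. For $0<\alpha\le\theta$,*

$$P'(\alpha)=\{x\in P(\alpha)\mid x_N=0\},\qquad D'(\alpha)=\{z\in D(\alpha)\mid z_B=0\},\tag{4}$$

*and for every remaining index $j$,*

$$u_j(\alpha)/2\le u_j'(\alpha)\le u_j(\alpha),\qquad v_j(\alpha)/2\le v_j'(\alpha)\le v_j(\alpha).\tag{5}$$

**Proof.** By induction it is enough to prove (4) for one round. We have $x_B^*>0$ and $z_N^*>0$, so $(x^*,z^*)$ remains optimal. Suppose $x\in P'(\alpha)$ has a negative component in $B$. Move from $x^*$ towards $x$ until the first component in $B$ vanishes. The resulting point is in $P(\alpha)$, which contradicts the criterion. The opposite inclusion is clear, and the dual is treated in the same way.

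By (4), the reduced problem has bounded optimal sets, and the upper bounds in (5) hold. Applying Proposition 1 to the final and the original problem gives

$$u_j'(\alpha)\ge\alpha/v_j'(\alpha)\ge\alpha/v_j(\alpha)\ge u_j(\alpha)/2,$$

and similarly for $v_j'$. □

Call an interval $[\alpha,\beta]\subset(0,\infty)$ *$\gamma$-straight*, where $0<\gamma\le1$, if for each $j$

$$u_j(\alpha)\ge\gamma u_j(\beta)\quad\text{or}\quad v_j(\alpha)\ge\gamma v_j(\beta).$$

This is a form of the polarization property of [2]. It passes to subintervals. By concavity, every interval $[\alpha,\beta]$ is $(\alpha/\beta)$-straight.

**Proposition 4** (cf. [2]). *(a) If a segment in $\mathcal N(\eta)$ has gaps $\alpha\le\beta$ at its ends, then $[\alpha,\beta]$ is $(\eta^2/16)$-straight.*

*(b) If $[\alpha,\beta]$ is $\gamma$-straight, then the segment between the central pairs with gaps $\alpha$ and $\beta$ lies in $\mathcal N(\gamma/(4n^2))$.*

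**Proof.** Let $(x,z)$ and $(x',z')$ be the ends with gaps $\alpha$ and $\beta$. By (2) the gap is affine along the segment.

(a) We may assume $\lambda=\sqrt{\alpha/\beta}<\eta/4$. At the point $(1-\lambda)(x,z)+\lambda(x',z')$, the neighborhood condition gives

$$\eta\lambda\beta\le\alpha+\lambda^2\beta+\lambda(x_jz_j'+x_j'z_j).$$

Hence $x_jz_j'+x_j'z_j\ge\eta\beta/2$. If $x_jz_j'\ge\eta\beta/4$, then $u_j(\alpha)\ge\eta\beta/(4v_j(\beta))\ge\eta u_j(\beta)/8$. The other case is symmetric.

(b) Suppose $u_j(\alpha)\ge\gamma u_j(\beta)$, the other case being symmetric. By (3) with $\eta=1/n$ we have $x_j\ge\gamma x_j'/(2n)$, so $x_jz_j'\ge\gamma\beta/(2n^2)$. For $\lambda,\mu\ge0$ with $\lambda+\mu=1$,

$$(\lambda x_j+\mu x_j')(\lambda z_j+\mu z_j')\ge\frac{\gamma}{4n^2}\bigl(\lambda^2\alpha+\mu^2\beta+\lambda\mu(\alpha+\beta)\bigr)=\frac{\gamma}{4n^2}(\lambda\alpha+\mu\beta).\quad\square$$

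**Theorem 1.** *Let $0<\rho\le\eta\le1/n$. Consider a run in $\mathcal N(\eta)$ with $k$ iterations whose steps are straight. Suppose that all its eliminations, including any made at its last pair, have margin $\rho$. Then there is $\hat\alpha>0$, not exceeding the last gap of the run, with the following properties.*

*(a) Some run without elimination goes from the same starting pair to the gap $\hat\alpha$ in at most $k+3$ straight steps in $\mathcal N(\eta')$, where $\eta'=(\rho\eta/n)^2/128$.*

*(b) Let $0<\alpha\le\hat\alpha$. Every index $i$ declared basic in the given run satisfies*

$$x_i\ge\frac{\rho\eta}{8}\,u_i(\alpha)\quad\text{for all }x\in P(\alpha),\tag{6}$$

*where $P$ and $u_i$ refer to the original problem. Every index declared non-basic satisfies the dual inequality.*

**Proof.** Put $\kappa=2/(\rho\eta)$. Number the rounds of elimination $1,\dots,K$. The last is made at the last pair and may be empty. Let $\mathrm{LP}_l$ be the problem after round $l$, with $\mathrm{LP}_0$ the original problem. Let $\Delta_l$ and $\theta_l'$ be the gap and the threshold of the pair used in round $l$. Let $\theta_0$ be the starting gap, and put

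$$\theta_l=\min\{\theta_{l-1},\theta_l'\},\qquad \hat\alpha=\theta_K/(4\kappa^2).$$

Suppose round $l$ declares $i$ basic at $(\bar x,\bar z)$, and put $\sigma_i=\rho\bar x_i$. The margin and (3) give

$$\sigma_i\le x_i\le\kappa\sigma_i\quad\text{on the level set of }\mathrm{LP}_{l-1}\text{ with error at most }\theta_l.\tag{7}$$

By (5), in the original problem

$$\sigma_i\le u_i(\alpha)\le2\kappa\sigma_i\quad\text{for }0<\alpha\le\theta_l.\tag{8}$$

The dual statements hold for non-basic indices.

(a) Consider an interval in $(0,\theta_l]$ that is $\gamma$-straight for $\mathrm{LP}_l$. Using (5) for the remaining indices and (8) for the eliminated ones, we see that it is $\min\{\gamma/2,1/(2\kappa)\}$-straight for $\mathrm{LP}_0$.

Fix $l<K$. Each step made on $\mathrm{LP}_l$ gives an $(\eta^2/16)$-straight interval for $\mathrm{LP}_l$. The interval $[\theta_{l+1}',\Delta_{l+1}]$ is $(1/\kappa)$-straight for $\mathrm{LP}_l$. Indeed, if $\theta_{l+1}'=\rho g(\bar x)$, then in that problem

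$$u_j(\theta_{l+1}')\ge\rho u_j(g(\bar x))\ge\rho\bar x_j\ge u_j(\Delta_{l+1})/\kappa,$$

and the case $\theta_{l+1}'=\rho g(\bar z)$ is symmetric.

The union of these intervals is connected. It contains the first gap of the run on $\mathrm{LP}_l$, which is at least $\theta_l$ because $\rho\le\eta$. So it covers $[\theta_{l+1},\theta_l]$ whenever $\theta_{l+1}<\theta_l$.

Intersect these intervals with $[\theta_{l+1},\theta_l]$, collect them over all $l$, and add $[\hat\alpha,\theta_K]$. This covers $[\hat\alpha,\theta_0]$ by at most $k+2$ intervals, each $1/(8\kappa^2)$-straight for $\mathrm{LP}_0$. Shrink them to a partition and apply Proposition 4(b). One more segment joins the starting pair to the central pair with the same gap. It lies in $\mathcal N(\eta/2)$, since $\lambda^2+(1-\lambda)^2\ge1/2$.

(b) Let $i$ be declared basic in round $l$. Write $\theta=\theta_l$, $\sigma=\sigma_i$ and $U=\kappa\sigma$. Let $B,N$ be the sets eliminated before round $l$, and mark $\mathrm{LP}_{l-1}$ by a prime.

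The minimum of $x_i$ over $P'(\theta)$ is at least $\sigma$. By duality there are $y$, $\lambda\ge0$ and $p$ such that

$$e_i=A^\top y+p-\lambda z^*,\qquad b^\top y-\lambda\theta\ge\sigma,\tag{9}$$

where $p_B=0$ and $p\ge0$ outside $N$. Multiplying the first relation by $x^*$ gives $b^\top y\le x_i^*\le U$. Hence $\lambda\theta\le U$.

We need a lower bound on $p_N$. By Proposition 1 and (7) there is $\hat z\in D'(\theta)$ with $\hat z_i\ge\theta/U$. Put

$$z=\tfrac12\bigl(z^*+\hat z-(\theta/U)A^\top y\bigr)=\tfrac12\bigl(z^*+\hat z+(\theta/U)(p-\lambda z^*-e_i)\bigr).$$

This vector satisfies the dual equations, vanishes on $B$, is non-negative outside $N$, and has $z^\top x^*\le\theta$. So $z\in D'(\theta)$, and (4) gives $z_N\ge0$.

The dual form of (7), applied to the earlier rounds, gives $\hat z_N\le\kappa z_N^*$. Therefore

$$p-\lambda z^*\ge-(1+\kappa)(U/\theta)z^*$$

on $N$. The same inequality holds outside $N$, because there $p\ge0$ and $\lambda\le U/\theta$. By (9), every feasible $x$ of the original problem satisfies

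$$x_i\ge\sigma-\kappa(1+\kappa)\sigma\,g(x)/\theta .$$

For $g(x)\le\hat\alpha$ this is at least $\sigma/2$. Now (8) gives (6). □

Part (b) says that repeated elimination uncovers nothing that cannot be seen directly in the original problem. At the end of the run in (a), each eliminated variable is already bounded away from zero on one level set.

Part (a) can be made algorithmic. Started at a well-centered pair, the method of [2] needs $O(n^{1.5}\log(n/\eta'))$ iterations per segment of any polygonal line in $\mathcal N(\eta')$ that covers the same range of gaps. It therefore reaches the gap $\hat\alpha$ in $O((k+1)n^{1.5}\log(n/\rho))$ iterations, without eliminating anything.

## 5. A self-dual program that resists elimination

Let $m\ge6$ and $t\ge2$, and put

$$a_j=t^{-2^{m-j}},\qquad j=1,\dots,m-1.$$

Let $M$ be the skew-symmetric $m\times m$ matrix with $M_{ij}=-a_i$ for $i<j$, except that $M_{2m}=2a_1$. Consider the program

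$$\min\{e^\top w\mid s=e+Mw,\ w\ge0,\ s\ge0\}.\tag{10}$$

It has the form (1) with $x=(w,s)$, $A=[-M,\ I]$ and $n=2m$. It is self-dual: the feasible dual slacks are the vectors $z=(s,w)$ with $(w,s)$ feasible for (10), and on both sides the error is $e^\top w$. The unique optimal pair is $x^*=(0,e)$, $z^*=(e,0)$, which is non-degenerate. A correct elimination therefore fixes some $w_j$ at zero or drops some constraint $s_j\ge0$.

**Theorem 2.** *Let $0<\rho\le\eta\le1/(2m)$ and $t\ge16^{m+1}/(\rho\eta)$. Consider a run in $\mathcal N(\eta)$ on (10), with steps of degree $d\ge1$, that starts at a gap of at least $t^{2^m}$.*

*(a) Without elimination, the run needs at least $2^{m-4}/(d+1)$ steps to bring the gap below $t/a_1$. At any pair in $\mathcal N(\eta)$ with gap at least $t/a_1$, no sign constraint is redundant in $P(\theta)$ or $D(\theta)$. Hence no $\rho$-level criterion identifies any variable before these steps have been made.*

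*(b) At any such pair, every basis of $A$ that contains $s_1$ and omits $w_1$ is the unique optimal basis of some $\rho$-close problem.*

*(c) Suppose the run eliminates $r$ variables in total, chosen in any way and at any times. Then it needs at least $2^{m-r-3}/(d+1)$ iterations to reach a gap of at most 1.*

We first determine the size of the level sets. For $\tau\in[0,2^m]$ define

$$\tau_0=\tau,\qquad\tau_j=\min\{\tau_{j-1},\,2^{m-j+1}-\tau_{j-1}\}\in[0,2^{m-j}].$$

Call $j$ a *fold* of $\tau$ if $\tau_j<\tau_{j-1}$, that is, if $\tau_{j-1}>2^{m-j}$.

**Proposition 5.** *Let $l\le m-1$, and let $F$ be the set of folds of $\tau$ smaller than $l$. Consider a reduction of (10) in which no $w_j$ or $s_j$ with $j\in F\cup\{l\}$ is eliminated. The maximum of $w_l$ on its level set with error at most $t^\tau$ lies between $2^{-m}$ and $2^m$ times $t^{(\tau+\tau_{l-1})/2}$.*

**Proof.** Put $L_j=t^{(\tau+\tau_j)/2}$ and $U_j=t^{(\tau-\tau_j)/2}$. Then $L_jU_j=t^\tau$, $U_0=1$, and $L_j$ is non-increasing in $j$. The recursion gives

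$$a_jL_j\le U_{j-1},\qquad U_j=\begin{cases}a_jL_{j-1}&\text{if $j$ is a fold},\\ U_{j-1}&\text{otherwise}.\end{cases}\tag{11}$$

Let $w_j=2^{-j}L_{j-1}$ for $j\in F\cup\{l\}$, and $w_j=0$ otherwise. Then $e^\top w\le t^\tau$. Since $w_m=0$, for $i<m$ we have

$$s_i=1+\sum_{j<i}a_jw_j-a_i\sum_{j>i}w_j .$$

Let $i\le l$. If there is no fold below $i$, then $U_{i-1}=1$. Otherwise the last such fold $j$ gives $a_jw_j=2^{-j}U_{i-1}$. In both cases the positive terms add up to at least $2^{1-i}U_{i-1}$. The subtracted term is at most $2^{-i}a_iL_i\le2^{-i}U_{i-1}$. Hence $s_i\ge2^{-i}U_{i-1}$.

For $l<i<m$ we have $s_i\ge1$. Finally, $s_m\ge1-2a_1w_2\ge1-a_1L_1/2\ge1/2$. So $(w,s)$ is feasible for (10) and for the reduced problem. This proves the lower bound.

Now let $(w',s')$ be feasible for the reduced problem, with $e^\top w'\le t^\tau$. Then $w'\ge0$, and $s_j'\ge0$ on the support of $w$. By skew-symmetry,

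$$w_l's_l\le s^\top w'+w^\top s'=e^\top w'+e^\top w\le2t^\tau .$$

Hence $w_l'\le2^{l+1}L_{l-1}$. □

Let $R\subseteq\{1,\dots,m-1\}$ have at least two elements, and let $p<l$ be the two largest. Divide $[0,2^m]$ into $2^{p-1}$ intervals of length $h=2^{m-p+1}\ge8$. By induction on $p$, the following facts hold.

- On each interval, $\tau\mapsto\tau_{p-1}$ is an isometry onto $[0,h]$.
- The set of folds smaller than $p$ is constant inside each interval, and can only shrink at its ends.
- Each subset of $\{1,\dots,p-1\}$ is the fold set of exactly one interval.

Call an interval an *$R$-window* if its fold set is contained in $R$. There are $2^{|R|-2}$ such windows. A window $[\alpha,\alpha+h]$ corresponds to the range of gaps $[t^\alpha,t^{\alpha+h}]$.

**Proposition 6.** *Let $t\ge16^{m+1}/\eta^2$. Suppose that a run in $\mathcal N(\eta)$ on (10), with steps of degree $d$, eliminates no $w_j$ or $s_j$ with $j\in R$. If the ranges of $W\ge1$ of the $R$-windows lie between its last gap and its larger first gap, then the run has at least $(W+1)/(d+1)$ iterations.*

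**Proof.** Let $[\alpha,\alpha+h]$ be an $R$-window. At $\tau=\alpha,\ \alpha+1,\ \alpha+h$ we have $\tau_p=0,1,0$, respectively. These three points have no fold larger than $p$. So all their folds are in $R$, and $\tau_{l-1}=\tau_p$. Proposition 5 therefore applies at these points to every problem met in the run.

Combining it with (3), a pair of the run with gap $\Delta=t^\tau$ satisfies

$$w_l^2\le4^m\Delta\quad\text{for }\tau=\alpha,\ \alpha+h,\qquad w_l^2\ge\eta^24^{-m-1}t\Delta\ge4^{m+1}\Delta\quad\text{for }\tau=\alpha+1 .$$

Thus the function $w_l^2-2\cdot4^m\Delta$ changes sign at least twice whenever a step crosses a whole window. By (2), along a step this function is a polynomial of degree at most $2d$. So no step crosses $d+1$ windows. Neither does a restart cross them downwards, since it lowers the gap by a factor of at most $1/\eta<t$.

Form $\lfloor W/(d+1)\rfloor$ disjoint groups of $d+1$ consecutive windows. For each group, some iterate has its gap strictly between the lowest and the highest gap of the group. These iterates are distinct, and none is the first or the last. The run therefore has at least $\lfloor W/(d+1)\rfloor+1\ge(W+1)/(d+1)$ iterations. □

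**Proof of Theorem 2.** (c) Let $R$ consist of the indices $j\le m-1$ for which neither $w_j$ nor $s_j$ is ever eliminated. Then $|R|\ge m-1-r$. If $|R|<2$ the claim is trivial. Otherwise apply Proposition 6 to all $2^{|R|-2}$ windows.

(a) Take $R=\{1,\dots,m-1\}$, so that $h=8$. We have $t/a_1=t^{2^{m-1}+1}$, and there are $2^{m-4}-1$ windows in $[2^{m-1}+8,2^m]$. Proposition 6 gives the number of steps.

Let a pair $(\bar x,\bar z)\in\mathcal N(\eta)$ have gap $\Delta\ge t/a_1$. The point $w=\Delta e_1$ is feasible, and it has $s_i\ge a_1\Delta\ge t$ for $i\ge2$. By (3),

$$\bar w_1\ge\eta\Delta/2,\qquad\bar s_i\ge\eta t/2\quad(i\ge2).\tag{12}$$

By self-duality the corresponding bounds hold for $\bar z$. So both errors are at least $\eta\Delta/2$, and $\theta\ge\rho\eta t/(2a_1)\ge5/a_1$.

Each of the following points has $e^\top w\le5/a_1$ and violates exactly one sign constraint. Here $\delta>0$ is small.

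| Violated constraint | Point $w$ |
|---|---|
| $w_j\ge0$ | $-\delta e_j$ |
| $s_1\ge0$ | $(3e_1+2e_2)/a_1$ |
| $s_i\ge0$, $2\le i\le m-1$ | $2e_{i+1}/a_i$ |
| $s_m\ge0$ | $e_2/a_1$ |

Hence no sign constraint is redundant in $P(\theta)$. Moving from $x^*$ towards these points shows that every variable vanishes somewhere on $P(\theta)$. Self-duality gives the same for $D(\theta)$.

(b) Let $\chi$ be the indicator vector of the given basis. Put

$$x'=(0,e_1)+\delta\chi,\qquad z'=(z'_w,z'_s)=(e_1,0)+\delta(e-\chi).$$

Let $b'=Ax'$ and $c'=(f,0)$, where $f=z'_w-Mz'_s$. For these data the pair $(x',z')$ is feasible and complementary, with $x'$ positive on the basis and $z'$ positive outside it. So the given basis is the unique optimal one.

This problem corresponds to the perturbations $(0,b'-e)$ of $\bar x$ and $(f-e,0)$ of $\bar z$. Both $b'$ and $f$ tend to $e_1$ as $\delta\to0$. Since $\rho\eta t/2>1$, (12) and its dual form show that the problem is $\rho$-close for small $\delta$. □

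Part (b) shows that little is lost by stating (10) in a form where the optimal basis is visible. During the first half of the path, the leading digits of the iterate are consistent with every basis that has the same status for $w_1$ and $s_1$. Part (c) is essentially sharp in $r$, since fixing the $m$ variables $w_j$ solves the problem.

The coefficients are necessarily long, because path-following is polynomial in the bit length $L$. If $\rho,\eta\ge2^{-O(m)}$, one can take $L=O(m^22^m)$. The first identification then requires $\Omega(L/\log^2L)$ straight steps, while $O(\sqrt n\,L)$ steps solve the whole problem.

The counts in (a) and (c) also hold for primal methods based on any $\nu$-self-concordant barrier of the current feasible set, with $g(x)$ in the role of the gap. Indeed, Proposition 6 uses the neighborhood only through the primal part of (3). Let $x$ be a point of the barrier's central path. Every feasible $x'$ with $g(x')\le g(x)$ is within local distance $\nu+2\sqrt\nu$ of $x$, and the local unit ball is feasible [7, Theorems 4.2.5 and 4.1.5]. Hence $x\ge u(g(x))/(1+\sqrt\nu)^2$. Within local distance $1/2$ of $x$, a non-negative affine function changes by a factor between $1/2$ and $3/2$. At such points the primal part of (3) holds for any $\eta\le2/(3(1+\sqrt\nu)^2)$.

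Finally, the margin in Theorem 1 cannot be omitted. Replace the exceptional entry of $M$ by the regular value $M_{2m}=-a_2$. Propositions 5 and 6 remain valid, so runs without elimination are still exponentially long. But now $s_m\ge1$ on the whole feasible set, and the dual slack of $w_m$ is at least 1. After these two variables are eliminated, the same is true of the index $m-1$, and so on. An exact level criterion thus solves the modified problem in $m$ rounds without a single step. Exact redundancy tests can therefore give an exponential saving on particular instances, which tests with a margin never do. By Theorem 2, the worst case remains exponential for both.

## Appendix

The primal–dual criterion of [6] uses the equation that the gap is zero, so it is not obviously valid on a level set. Let $\bar X,\bar Z$ be the diagonal matrices of a strictly feasible pair with gap $\Delta$, and let $S$ be a positive diagonal matrix. Put

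$$\Phi(x,z)=\|S\bar Z(x-\bar x)\|^2+\|S\bar X(z-\bar z)\|^2,$$

$$\mu=\max_jS_{jj}^2(\Delta-2\bar x_j\bar z_j),\qquad\delta^2=2\|S\bar X\bar z\|^2+\mu\Delta .$$

The bound $x_i^-$ of [6, Section 4] is the minimum of $x_i$ subject to the equations in (1) and

$$\Phi(x,z)\le\delta^2,\qquad\bar z^\top x+\bar x^\top z=\Delta,\qquad\bar z^\top x\le\Delta,\qquad\bar x^\top z\le\Delta.\tag{A.1}$$

**Proposition A1.** *Let $n\ge4$, $\rho\le1/12$, and $S=I$ or $S=(\bar X\bar Z)^{-1/2}$. Then $x_i\ge\min\{x_i^-,\bar x_i\}$ on $P(\theta)$.*

**Proof.** The bound $x_i^-$ is valid for all optimal solutions [6]. If $g(\bar x)=0$, every feasible $x$ is optimal. If $g(\bar z)=0$, then $x^*=0$ and $x_i^-\le0$. So we may assume $\omega=\min\{g(\bar x),g(\bar z)\}/\Delta>0$.

For $S=I$ we have $\mu\ge\Delta/2$ and $\|\bar X\bar z\|\le\Delta$. For the other scaling, $\mu\ge n-2$ and $\|S\bar X\bar z\|^2=\Delta$. In both cases $\delta^2\le5\mu\Delta$.

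Let $x\in P(\theta)$ and $\lambda=g(x)/\Delta\le\omega/12$. Put $p_j=\bar z_jx_j$, $q_j=\bar x_jz_j^*$ and $r_j=\bar x_j\bar z_j$. By (2), $\sum p_j=g(x)+g(\bar z)$ and $\sum q_j=g(\bar x)$. So the numbers $p_j,q_j$ lie in $[0,(1-\omega+\lambda)\Delta]$ and have total sum $(1+\lambda)\Delta$. Hence

$$\begin{aligned}\Phi(x,z^*)&=2\|S\bar X\bar z\|^2+\sum_jS_{jj}^2\bigl[p_j(p_j-2r_j)+q_j(q_j-2r_j)\bigr]\\&\le2\|S\bar X\bar z\|^2+(1-\omega+\lambda)(1+\lambda)\mu\Delta\\&\le\delta^2-(\omega-2\lambda)\mu\Delta\ \le\ (1-2\lambda)\delta^2 .\end{aligned}$$

Consider the pair

$$(x^\circ,z^\circ)=\frac{(x,z^*)-\lambda(\bar x,\bar z)}{1-\lambda}.$$

It satisfies the equations in (1), and $\Phi(x^\circ,z^\circ)=\Phi(x,z^*)/(1-\lambda)^2\le\delta^2$. The numbers

$$\bar z^\top x^\circ=\frac{g(\bar z)}{1-\lambda},\qquad\bar x^\top z^\circ=\frac{g(\bar x)-\lambda\Delta}{1-\lambda}$$

are non-negative and add up to $\Delta$. So (A.1) holds and $x_i^\circ\ge x_i^-$. Since $x_i=(1-\lambda)x_i^\circ+\lambda\bar x_i$, the claim follows. □

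## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, Proc. STOC 2022; arXiv:2201.02186.

[4] I.C. Choi, D. Goldfarb, On solution-containing ellipsoids in linear programming, J. Optim. Theory Appl. 80 (1994) 161–173.

[5] A.S. El-Bakry, R.A. Tapia, Y. Zhang, A study of indicators for identifying zero variables in interior-point methods, SIAM Rev. 36 (1994) 45–72.

[6] I.S. Litvinchev, On improved Choi–Goldfarb solution-containing ellipsoids in linear programming, Oper. Res. Lett. (2000).

[7] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

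[8] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986) 250–256.

[9] M.J. Todd, Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm, Math. Oper. Res. 13 (1988) 650–659.

[10] Y. Ye, A "build-down" scheme for linear programming, Math. Programming 46 (1990) 61–72.

[11] Y. Ye, A new complexity result on solving the Markov decision problem, Math. Oper. Res. 30 (2005) 733–749.

[12] Y. Ye, M.J. Todd, Containing and shrinking ellipsoids in the path-following algorithm, Math. Programming 47 (1990) 1–9.

[13] Markov decision processes have exponential straight line complexity, preprint, arXiv:2612.34243 (2026).

[14] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390 (2026).
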